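# Hitting-Time Guarantees in Federated Learning: Only Barriers Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order guarantees show that federated averaging leaves saddle-points with negative curvature. They say nothing about degenerate saddle-points, plateaus, or narrow flat corridors. We show that these features cost at most a polynomial factor in the inverse step-size. Let $\mu$ be the step-size, and let $b$ be the largest increase in loss needed to walk to a given target set. For all small $\mu$ and $b$, the target is reached within $\mu^{-C}e^{Cb/\mu}$ rounds, and the exponential dependence on $b/\mu$ is necessary. The result covers subanalytic losses and bounded non-degenerate noise of arbitrary covariance, and $C$ is uniform over the data. In particular, federated averaging and stochastic gradient descent reach true local minimizers in polynomial time, without any strict-saddle condition.

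## 1. Introduction

In federated learning, many agents train a common model by sending local updates to a server. For non-convex losses, the available guarantees state that the iterates reach a second-order stationary point [1, 2]. This is a surrogate for local or global optimality, and it is faithful only if every saddle-point has a direction of negative curvature. Deep networks violate that condition even when they are linear [3]. We therefore ask directly how long the algorithm takes to reach a minimizer.

Consider $K$ agents with risks $J_k:\mathbb R^M\to\mathbb R$, positive weights $p_k$ that sum to one, and the aggregate loss

$$J(w)\triangleq\sum_{k=1}^K p_kJ_k(w).\tag{1}$$

We work in an open ball $\mathcal B$. Given a target set $\mathcal T\subset\mathcal B$, define the *barrier* at $w$ by

$$b(w)\triangleq\inf_\gamma\ \max_t J(\gamma(t))-J(w),\tag{2}$$

where $\gamma$ ranges over the paths in $\mathcal B$ from $w$ to $\mathcal T$. Let $b$ be the largest barrier on the relevant sublevel set. Let $T$ be the median number of rounds needed to come within $O(\mu)$ of $\mathcal T$ from the worst initialization. Informally, Theorem 1 states that for small $\mu$ and $b$,

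$$\frac{b}{C\mu}-C\ \le\ \log(1+T)\ \le\ \frac{Cb}{\mu}+C\log\frac1\mu .\tag{3}$$

The time is thus polynomial in $1/\mu$ exactly when $b=O(\mu\log(1/\mu))$. When $\mathcal T$ is the set of local minimizers, $b$ is always zero.

The difficulty is that gradient noise is anisotropic and depends on the iterate. The dynamics are not reversible, and there is no Gibbs measure to compute with. Fluctuations across a narrow valley exert a force along it, which can point uphill. We control this force by constructing, at every scale, functions that the gradient flow nearly conserves.

### 1.1. Related Works

Federated averaging (FedAvg) is due to [4]. Escape from strict saddle-points was studied for stochastic gradient descent (SGD) in [5, 6, 7], for FedAvg in [1], and for a variance-reduced local method in [2].

Less is known about degenerate saddle-points. The method of [8] finds third-order stationary points using third derivatives, and [9] treats stochastic approximation in one dimension. The preprint [10] studies escape into regions satisfying a local Łojasiewicz-type inequality, for a recursion with Fisher-scaled noise. Hardness results [11, 12] indicate that no guarantee can be polynomial in the problem size as well. Our exponent depends on the model class.

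The role of barriers is classical for simulated annealing [13]. For reversible Langevin diffusions, spectral gap bounds of the form (3) are given in [14], and hitting times under dominant isotropic noise are bounded in [15]. These arguments rely on the Gibbs measure.

For general noise, the closest work is [16]. For a fixed smooth loss and a fixed accuracy, it bounds the global convergence time of SGD by $\exp((\mathcal E\pm\varepsilon)/\mu)$ as $\mu\to0$, and it identifies the constant $\mathcal E$. This is sharper than (3) for a fixed positive barrier. Without barriers it gives only $e^{o(1/\mu)}$. Our bound is polynomial in that case, has accuracy $O(\mu)$, and is uniform in the loss.

Our geometric tool is modeled on the Lipschitz stratifications of Mostowski [17] and Parusiński [18], which provide Lipschitz vector fields $v$ with $|v^{\mathsf T}\nabla J|\le C|J|$. Such stratifications were applied to subgradient methods in [19, 20]. We need two further properties. The field must be a gradient, and its error must be summable over scales. The second property is what makes the time polynomial.

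## 2. Algorithm Formulation

### 2.1. The Federated Averaging Scheme

We study the recursion of [1]. In round $i$, the server draws $L$ of the $K$ agents uniformly at random, and $\mathbb 1_{k,i}$ indicates that agent $k$ is drawn. Each drawn agent sets $w_{k,0}=w_{i-1}$ and takes $E_k$ steps with gradient noise $s_{k,e}$. The server then averages:

$$w_{k,e}=w_{k,e-1}-\mu\frac{Kp_k}{E_k}\big(\nabla J_k(w_{k,e-1})+s_{k,e}\big),\qquad w_i=\frac1L\sum_{k=1}^K\mathbb 1_{k,i}\,w_{k,E_k}.\tag{4}$$

The choice $K=L=E_1=1$ gives SGD. We stop the recursion if $w_i$ leaves $\mathcal B$. The bounds on gradients and noise below are needed only within unit distance of $\mathcal B$.

### 2.2. A General Stochastic Approximation Framework

**Assumption 1 (Gradient noise).** Order the local steps of each round in some fixed way. Conditioned on the participants and on all earlier steps,

$$\mathbb E\,s_{k,e}=0,\qquad\|s_{k,e}\|\le\sigma,\qquad\mathbb E\,s_{k,e}s_{k,e}^{\mathsf T}\succeq\sigma_\ell^2I\succ0.\tag{5}$$

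The covariance may depend on the whole past, and need not be continuous in the iterate. On the other hand, boundedness is stronger than the fourth-moment condition of [1].

**Example 1 (Mini-batches and stragglers).** Mini-batches from finite data sets give bounded unbiased noise. So do updates that are dropped at random and rescaled. The covariance bound can be enforced by an arbitrarily small bounded perturbation. ∎

Throughout, *subanalytic* means globally subanalytic [21]. The class contains semialgebraic functions and analytic functions restricted to compact boxes. It is closed under composition and maxima.

**Assumption 2 (Regularity).** The loss $J=J(\theta,\cdot)$ belongs to a family that is subanalytic on $\Theta\times\overline{\mathcal B}$. Each $\nabla J_k$ is bounded by $G$ and is $\delta$-Lipschitz. On $\partial\mathcal B$ we have $J\ge J(w_0)+2$.

**Example 2 (Neural networks).** Fix an architecture with analytic or smooth piecewise polynomial activations, a sample size, a squared or cross-entropy loss, and a positive weight decay. Let $\theta$ be the data set, ranging over a box. Assumption 2 holds for a large enough ball. ∎

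All results also hold in the following non-smooth setting.

**Assumption 2′ (Non-smooth alternative).** Differentiability may be dropped from Assumption 2 under three conditions.

1. Every $E_k=1$, and $J$ is $G$-Lipschitz.
2. The bounded field written $\nabla J$ obeys the projection formula. That is, $\Theta\times\mathcal B$ has a finite partition into subanalytic $C^1$ manifolds such that $v^{\mathsf T}\nabla J(w)$ is the derivative of $J$ along $v$ whenever $(0,v)$ is tangent to the piece containing $(\theta,w)$.
3. For some $c_0>0$ and every unit vector $u$, the event $u^{\mathsf T}(w_i-w_{i-1})\ge c_0\mu$ has conditional probability at least $c_0$.

The projection formula holds for Clarke subgradients [22] and for backpropagation through ReLU networks [23]. It implies the chain rule almost everywhere along Lipschitz curves. The third condition holds if the agents add perturbations that are uniform on a large enough ball. Non-smooth losses can trap recursions with general bounded noise [24].

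## 3. Performance Analysis

The letters $C$ and $\alpha$ denote large and small positive constants, which may change from line to line. They depend on the family, the ball, the parameters of (4), and the constants in the assumptions. They never depend on $\theta$, $\mu$, $w_0$ or $\mathcal T$. We assume $\mu\le1/C$. We write $B(x,r)$ for a closed ball, $\operatorname{Lip}$ for a Lipschitz constant, and $Z'$ for a Jacobian.

### 3.1. A Perturbed Centralized Gradient Recursion

Following [1], we view FedAvg as perturbed gradient descent.

**Lemma 1 (Perturbation bounds).** *We have*

$$w_i=w_{i-1}-\mu\big(\nabla J(w_{i-1})+s_i+d_i\big),\tag{6}$$

*where $\|s_i\|\le C$ and $\|d_i\|\le C\mu$. Given the past, $s_i$ has mean zero and covariance at least $I/C$.*

*Proof.* Set

$$d_i=\frac KL\sum_k\mathbb 1_{k,i}\frac{p_k}{E_k}\sum_{e=1}^{E_k}\big(\nabla J_k(w_{k,e-1})-\nabla J_k(w_{i-1})\big).$$

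Local iterates stay within $C\mu$ of $w_{i-1}$, so $\|d_i\|\le C\mu$. Under Assumption 2′, $d_i=0$. The remainder is

$$s_i=\sum_k\Big(\frac KL\mathbb 1_{k,i}-1\Big)p_k\nabla J_k(w_{i-1})+\frac KL\sum_k\mathbb 1_{k,i}\frac{p_k}{E_k}\sum_es_{k,e}.$$

The first sum and the individual noise terms are centered and mutually uncorrelated. The covariance is therefore at least $\frac KL\sum_k\frac{p_k^2}{E_k}\sigma_\ell^2I$. ∎

Consequently, any $V$ with Lipschitz gradient satisfies

$$V(w_i)-V(w_{i-1})=-\mu\nabla V^{\mathsf T}(\nabla J+s_i)+O\big(\mu^2(\operatorname{Lip}\nabla V+\|\nabla V\|)\big),\tag{7}$$

with gradients evaluated at $w_{i-1}$.

### 3.2. Nearly Conserved Quantities

An *exceptional set* is a set of at most $C$ real numbers. A radius $r>0$ is *$\eta$-generic* for it if $\min\{r/|t|,|t|/r\}\le\eta$ for each of its elements $t$. Write $J_a(w)\triangleq J(w)-a^{\mathsf T}w$.

**Lemma 2 (Test functions).** *The following functions exist on $\mathbb R^M$. Inequalities involving $J$ hold on $\mathcal B$.*

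*(a) For all $a,c\in\mathbb R^M$ there is an exceptional set with this property. If $h$ is at distance at least $D>0$ from it, there is $U$ with*

$$\nabla U(c)=0,\qquad\operatorname{Lip}\nabla U\le C/D,\qquad|\nabla U^{\mathsf T}\nabla J_a-1|\le C|J_a-h|/D.$$

*(b) For all $a,c,h$ and $E>0$ there is an exceptional set with this property. If $r$ is $\eta$-generic with $\eta\le1/2$, there is $V_r$ with $V_r(c)=0$, $\operatorname{Lip}\nabla V_r\le C$, and*

$$\|\nabla V_r(w)-(w-c)\|\le C\eta^\alpha r\ \text{ on }B(c,4r),\qquad|\nabla V_r^{\mathsf T}\nabla J_a|\le C|J_a-h|,$$

$$|\nabla V_r^{\mathsf T}\nabla J_a|\le C\eta^\alpha E\quad\text{wherever }|J_a-h|\le E.\tag{8}$$

*(c) Let $\gamma$ range over a fixed subanalytic family of $C^1$ arcs. For all $\gamma$ and $h$ there is an exceptional set with this property. If the parameter $t$ is at distance at least $r>0$ from it, there is $Z$ with*

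$$\nabla Z(\gamma(t))=\gamma'(t),\qquad\operatorname{Lip}\nabla Z\le C/r,\qquad|\nabla Z^{\mathsf T}\nabla J|\le C|J-h|/r.$$

*Proof.* Appendix A. ∎

Relation (8) is the main point. Away from boundedly many scales, the squared distance to any point can be corrected so that the gradient flow nearly conserves it. The test functions yield two facts about the iterates.

**Lemma 3 (Ascent bound).** *For $N\ge2$ and $D>0$, the probability that $J(w_n)\ge J(w_m)+D$ for some $m<n\le N$, before the iterates leave $\mathcal B$, is at most $N^Ce^{-D/(C\mu)}$. This holds from any starting point.*

*Proof.* Appendix B. ∎

Let $\mathcal W\triangleq\{w\in\mathcal B:J(w)\le J(w_0)+1\}$.

**Lemma 4 (Path following).** *There is a constant $C_0$, and for every $A_0>0$ a constant $C$, such that the following holds for $\mu\le 1/C$ and $\mu\log(1/\mu)\le H\le1/C$. Suppose the current iterate $x\in\mathcal W$ is joined to $y$ by a path in $\mathcal B$ on which $J\le J(x)+H$. Then, with conditional probability at least $e^{-CH/\mu}$, the iterates enter*

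$$B(y,C_0\mu)\ \cup\ \{J\le J(x)-A_0H\}$$

*within $C\mu^{-3}$ rounds.*

*Proof.* Appendix C. ∎

### 3.3. Hitting-Time Guarantees

**Theorem 1.** *Let Assumption 1 and either Assumption 2 or 2′ hold. Let $\mathcal T\subset\mathcal B$ be closed and non-empty, let $b=\sup_{w\in\mathcal W}b(w)$, and let $\tau$ be the first round with $\operatorname{dist}(w_i,\mathcal T)\le C_0\mu$.*

*(i) If $b\le1/C$, then*

$$\Pr\big\{\tau\le\mu^{-C}e^{Cb/\mu}\big\}\ge1-\mu.\tag{9}$$

*(ii) If the recursion is started from any $w\in\mathcal W$, then for all $N\ge2$,*

$$\Pr\{\tau\le N\}\le N^Ce^{-\min\{b(w),1/2\}/(C\mu)}.\tag{10}$$

*Proof.* For (ii), join consecutive iterates, and then $w_\tau$ and $\mathcal T$, by segments. These have length $O(\mu)$. Some iterate therefore has loss at least $J(w)+b(w)-C\mu$, and Lemma 3 applies.

For (i), let $H=b+\mu\log(1/\mu)$. By Lemma 3 there is $C_1$ such that, in any window of $\mu^{-3}$ rounds, all rises of $J$ are below $C_1H$ with probability at least $3/4$. Let $\mathcal C$ be the exceptional set of Lemma 2(a) for $a=0$ and $c=w_0$. Put $D=C_2H$ with $C_2\gg C_1$. Call an iterate *slow* if its loss is within $D$ of $\mathcal C$.

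*Descent.* Suppose the current iterate is not slow, and let $h$ be its loss. Lemma 2(a) gives $U$ with $\|\nabla U\|\le C/D$ on $\mathcal B$, and $\nabla U^{\mathsf T}\nabla J\ge1/2$ on the band $|J-h|\le C_1H$. By (7), inside this band $U$ has drift at most $-\mu/4$ per round. Its martingale increments are at most $C/\log(1/\mu)$, and its range is at most $C/(\mu\log(1/\mu))$.

By Azuma's inequality, the iterates leave the band within $\lceil\mu^{-2}\rceil$ rounds, except with probability $e^{-\log^2(1/\mu)/C}$. If rises are below $C_1H$, they leave downward. This can happen at most $C/H\le1/(2\mu)$ times. Hence, with probability at least $1/2$, a slow iterate is reached within $\mu^{-3}$ rounds, with a rise below $C_1H$.

*One attempt.* Start from an iterate with $J\le J(w_0)+1/2$. Alternate the descent phase with Lemma 4, using $A_0=2C_2+C_1+1$ and a path to $\mathcal T$. Suppose every phase succeeds. Until the target is reached, the losses of successive slow iterates decrease by more than $2D$, so they correspond to distinct elements of $\mathcal C$. The target is thus reached after at most $|\mathcal C|$ alternations. An attempt lasts at most $\mu^{-4}$ rounds, and succeeds with probability at least $e^{-C_3H/\mu}$.

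*Repetition.* Make $\lceil e^{(C_3+1)H/\mu}\rceil$ attempts. They take at most $e^{CH/\mu}=\mu^{-C}e^{Cb/\mu}$ rounds. For $H\le1/C$, Lemma 3 shows that $J\le J(w_0)+1/2$ throughout, except with probability $\mu/2$. The probability that this bound holds and all attempts fail is at most $\exp(-e^{H/\mu})\le\mu/2$. ∎

**Corollary 1 (Local minimizers).** *With probability at least $1-\mu$, one of the first $\mu^{-C}$ iterates is within $C_0\mu$ of a local minimizer of $J$.*

*Moreover, each $J$ has a constant $\beta>0$ with the following property. If $N\ge\mu^{-C}$ and $\mu\log N\le\beta$, then with probability at least $1-2\mu$, the last iterate $w_N$ is within $(\mu\log N)^\beta$ of a local minimizer.*

*Proof.* Call $F\subset\mathcal W$ a *floor* if it is a connected component of some $\{J\le h\}$ and $J\equiv h$ on $F$. Sublevel sets have finitely many components, so $J>h$ at all nearby points outside $F$. Floors therefore consist of local minimizers. There are finitely many floors, since the set of locally minimal values is countable and subanalytic.

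For $w\in\mathcal W$, a minimizer of $J$ over the component of $\{J\le J(w)\}$ containing $w$ lies on a floor. Hence $b=0$ when $\mathcal T$ is the union of the floors, and (9) gives the first claim.

Once a floor is reached, Lemma 3 keeps $J\le h+C\mu\log N$ up to round $N$, except with probability $\mu$. For small $\mu\log N$, this confines the iterates to a neighborhood of that floor. The Łojasiewicz inequality [21] bounds $\operatorname{dist}(w,F)$ there by a multiple of a positive power of $J(w)-h$. ∎

**Corollary 2 (Global minimizers).** *Let $J^o=\min_{\mathcal B}J$, and suppose $b\le\mu\log(1/\mu)$ for the target $\{J=J^o\}$. For $\mu^{-C}\le N\le e^{1/(C\mu)}$, with probability at least $1-2\mu$,*

$$J(w_N)-J^o\le C\mu\log N.\tag{11}$$

*Proof.* Combine (9) with Lemma 3. ∎

The hypothesis holds with $b=0$ if all local minima are global. More generally, it holds if there are no spurious valleys in the sense of [25], which allows flat sub-optimal plateaus. Excess loss $\varepsilon$ is then attained in $\varepsilon^{-C}$ rounds for small $\varepsilon$, uniformly over the data.

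## 4. An Illustrative Example

The factor $\mu^{-C}$ in (9) is necessary. Its exponent must depend on the noise, even for one fixed polynomial in two variables. Consider

$$J(x,y)=\tfrac12x^2y^2+\tfrac18y^4-x^8+x^{10}.\tag{12}$$

The only local minimizers are $(\pm\sqrt{4/5},0)$, and both are global, so $b=0$. The origin is a saddle-point with zero Hessian.

**Proposition 1.** *Fix an integer $q\ge3$. Run SGD on (12) from the origin, with noise $(\pm1,\pm2\sqrt q)$ and independent fair signs. With probability $1-O(\mu)$, the first $\mu^{-q/4}$ iterates stay within $O(\mu^{1/8})$ of the origin.*

*Proof.* Stop when $64x^8\ge\mu$ or $|y|\ge\mu^{1/5}$. By Lemma 3, the second event has probability $O(\mu)$. Let $\Psi=x^2-y^2/2$, and let $\Sigma$ be the noise covariance. Then

$$\nabla\Psi^{\mathsf T}\nabla J\ge y^2\Psi-16x^8,\qquad\operatorname{tr}(\Sigma\nabla^2\Psi)=2-4q,\qquad\nabla\Psi^{\mathsf T}\Sigma\nabla\Psi=4\Psi+(2+4q)y^2.$$

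For $\Psi\ge\sqrt\mu$, Taylor expansion bounds the expected increment of $\max(\Psi,0)^q$ by

$$\mu q\,\Psi^{q-2}\big[-y^2(\Psi^2-C\mu)-\Psi(\mu-16x^8)+o(\mu)(\Psi+y^2)\big].$$

This is negative once $\Psi\ge C\sqrt\mu$. For smaller $\Psi$, the same expansion gives the bound $C\mu^{q/2+1}$. An exit in $x$ has $\Psi\ge\mu^{1/4}/4$. By Markov's inequality, its probability within $N$ steps is at most $CN\mu^{q/4+1}$. ∎

## 5. Conclusion

On subanalytic losses, the time FedAvg needs to reach a target is governed by barrier height, up to a polynomial factor and a constant in the exponent. Degenerate saddle-points, anisotropic noise, agent sampling and local steps affect only those constants. The constants are not explicit, and Proposition 1 shows that they cannot be universal. We have not treated heavy-tailed noise.

## A. Proof of Lemma 2

We use standard facts about subanalytic families [21]. They admit $C^2$ cell decompositions. Their fibers have boundedly many components, and points in one component are joined by paths from a subanalytic family. The frontier $\overline S\setminus S$ has smaller dimension than $S$. We also use two theorems.

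**Preparation theorem** ([26]; [27, Thm. 2.4]). *Given finitely many subanalytic sets and functions of $(p,t)\in\mathbb R^m\times\mathbb R$, there is a finite subanalytic partition, compatible with the sets, into graphs over subsets of $\mathbb R^m$ and bands between such graphs (possibly unbounded). On each band there is a subanalytic center $\zeta(p)\ne t$ such that every given function equals $m_0\,u(m_1,\dots,m_l)$. Here $m_\nu=a_\nu(p)|t-\zeta(p)|^{r_\nu}$, with $a_\nu$ subanalytic and $r_\nu$ rational. The map $(m_1,\dots,m_l)$ is bounded, and $u$ is analytic and non-vanishing on the closure of its image.*

**Whitney's theorem** [28]. *Let $n$ be a $\Lambda$-Lipschitz vector field on a compact set $S\subset\mathbb R^M$, with $|n(q)^{\mathsf T}(q'-q)|\le\Lambda\|q'-q\|^2$ on $S$. Then there is $W$ on $\mathbb R^M$ with $W=0$ and $\nabla W=n$ on $S$, and $\operatorname{Lip}\nabla W\le C_M\Lambda$.*

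### A.1. Lifting Tangent Vectors

A *list* $\mathcal G$ on $\mathbb R^m$ is a finite partition into subanalytic $C^1$ manifolds, called cells, together with finitely many subanalytic functions that are $C^1$ on each cell. For $0<\eta\le1$, let $\Gamma^\eta_{\mathcal G}(p)$ consist of the vectors $\xi$ tangent at $p$ to its cell whose directional derivatives satisfy

$$|\xi g|\le\min\big\{|g(p)|,\ \eta\max(1,g(p)^2)\big\}\qquad\text{for all }g\in\mathcal G.\tag{13}$$

Motion along $\xi$ changes every $g$ at a bounded relative rate, and nearly freezes those of bounded size. The set $\Gamma^\eta$ is convex, symmetric and increasing in $\eta$, and $\eta\Gamma^1\subset\Gamma^\eta$.

**Lemma 5.** *Let $\mathcal G$ be a list on $\mathbb R^m\times\mathbb R^n$.*

*(a) There is a list $\mathcal H$ on $\mathbb R^m$ such that for all $p,t,\eta$ and $\xi\in\Gamma^\eta_{\mathcal H}(p)$, some $\dot t$ satisfies $(\xi,\dot t)\in C\Gamma^{\eta^\alpha}_{\mathcal G}(p,t)$.*

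*(b) If $n=1$, there is a subanalytic family of exceptional sets $\mathcal C_p\ni1$ such that $(0,\operatorname{dist}(t,\mathcal C_p))\in C\Gamma^1_{\mathcal G}(p,t)$. Moreover, $(0,t)\in C\Gamma^{\eta^\alpha}_{\mathcal G}(p,t)$ whenever $t>0$ is $\eta$-generic for $\mathcal C_p$ with $\eta\le1/2$.*

*Proof.* By iteration, assume $n=1$. Apply the preparation theorem to $\mathcal G$. Partition $\mathbb R^m$, compatibly with the bases of all pieces, so that on each cell all functions of $p$ involved are $C^1$ and each $a_\nu$ has constant sign. We may ignore monomials that vanish identically.

Write $\langle x\rangle=\max(|x|,1/|x|)$ and $\varrho=|t-\zeta|$. A monomial with exponent $r\ne0$ has the form $m=\pm(\varrho/s)^r$ for a *scale* $s(p)>0$. We also count the constant $1$ as a scale. On a band it suffices to show that every monomial satisfies

$$|\dot m/m|\le C\min\{1,\eta^\alpha\langle m\rangle\}.\tag{14}$$

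Indeed, the bounded monomials then have $|\dot m|\le C\eta^\alpha$, so $|\dot u/u|\le C\eta^\alpha$. Also $\langle m_0u\rangle\asymp\langle m_0\rangle$.

(a) On a graph $t=\zeta(p)$, put the functions $g(p,\zeta(p))$ into $\mathcal H$ and take $\dot t=\xi\zeta$. On a band, put into $\mathcal H$ all ratios of scales and all monomials with $r=0$. Let $s_*$ minimize $\langle\varrho/s\rangle$, and choose $\dot t$ so that $\dot\varrho/\varrho=\xi s_*/s_*$. Then

$$\dot m/m=r\,\xi\log(s_*/s),\qquad\langle s_*/s\rangle\le\langle\varrho/s\rangle^2=\langle m\rangle^{2/|r|}.$$

Hence $|\dot m/m|\le C\min\{1,\eta\langle m\rangle^{2/|r|}\}$. Since $\min(1,x)\le x^\alpha$, this gives (14) for $\alpha\le\min(1,|r|/2)$.

(b) Let $\mathcal C_p$ contain all graph values, centers and scales. If $\dot t=\operatorname{dist}(t,\mathcal C_p)$, then $\dot t=0$ on graphs and $|\dot\varrho|\le\varrho$ on bands. This proves the first claim.

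Now let $t$ be $\eta$-generic, so that it lies in a band, and let $\dot t=t$. If $|\zeta|\ge t/\eta$, then $|\dot\varrho/\varrho|\le2\eta$. If $|\zeta|\le\eta t$, then $|\dot\varrho/\varrho|\le2$ and $\langle\varrho/s\rangle\ge1/(2\eta)$ for every scale. Both cases give (14). ∎

### A.2. Lifting to a Gradient Field

**Theorem 2.** *For every list $\mathcal G$ on $\mathbb R^m\times\mathbb R^M$ there are a list $\mathcal H$ on $\mathbb R^m$ and constants $C,\alpha$ with the following property. For all $p$, $\eta$ and $\xi\in\Gamma^\eta_{\mathcal H}(p)$, there is $V:\mathbb R^M\to\mathbb R$ with*

$$\operatorname{Lip}\nabla V\le C,\qquad(\xi,\nabla V(x))\in C\Gamma^{\eta^\alpha}_{\mathcal G}(p,x)\quad\text{for all }x.\tag{15}$$

*Proof.* By rescaling $\xi$, we may assume $\eta$ is below any given constant. The symbol $\omega$ stands for a bound $C\eta^\alpha$, with constants that may change.

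Call $v$ *admissible* at $x$ if $(\xi,v)\in C\Gamma_{\mathcal G}^{\eta^\alpha}(p,x)$, and *neutral* if $(0,v)$ lies in that set. Up to a change of constants, admissibility is preserved by affine combinations with boundedly many bounded coefficients. It is also preserved by adding bounded multiples of neutral vectors.

**Step 1: Nearby points.** Form a list in $(p,q,r,x)$ from $\mathcal G$, the function $r$, and the coordinates of $(x-q)/r$. Apply Lemma 5(a) to $x$ and then to $r$, keeping $r$ in the intermediate list. This gives a list $\mathcal G^+$ in $(p,q)$, which we enlarge to contain $\mathcal G$. The derivative of $(x-q)/r$ is $(\dot x-\dot q-\lambda(x-q))/r$, where $\lambda=\dot r/r$. We obtain three facts.

- **(F1)** Let $v$ be $\mathcal G^+$-admissible at $q$, and let $r>0$. There is $\lambda=O(1)$ such that, for all $x\in B(q,Cr)$, the vector $v+\lambda(x-q)$ is within $\omega r$ of an admissible vector at $x$.
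- **(F2)** Each $(p,q)$ has an exceptional set of radii. If $r$ is $\omega$-generic for it and $x\in B(q,Cr)$, then $x-q$ is within $\omega r$ of a neutral vector at $x$.
- **(F3)** If $(0,e)\in C\Gamma^1_{\mathcal G^+}(p,q)$, then for each $x$ there is $(0,\tilde e)\in C\Gamma^1_{\mathcal G}(p,x)$ with $\|\tilde e-e\|\le C\|x-q\|$.

In (F1), $\lambda$ does not depend on $x$ because $\dot r$ is chosen first. Fact (F2) uses Lemma 5(b) for $r$. Fact (F3) is the case $\eta=1$, $r=\|x-q\|$.

**Step 2: The induction.** For a subanalytic family $Y_p\subset\mathbb R^M$, let $\mathsf A(Y)$ be the theorem, for all lists, with a weaker conclusion: $\nabla V(x)$ is only required to be within $\omega\operatorname{dist}(x,Y_p\cup\{0\})$ of an admissible vector. We need $\mathsf A(\mathbb R^M)$, and we induct on the fiber dimension $j$ of $Y$. The base case $Y=\emptyset$ is settled at the end of Step 4.

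Write $Y=X\cup S^1\cup\dots\cup S^N$, where the fibers of $X$ have dimension below $j$. Each $S^k_p$ is the graph of a $C^2$ map with derivative bounded by $C$, over an open subset of a coordinate $j$-plane. To obtain this, split $Y$ according to the largest Plücker coordinate of the tangent plane, and apply cell decomposition.

We prove $\mathsf A(X\cup S^1\cup\dots\cup S^k)$ for *all* lower-dimensional $X$, by induction on $k$. Let $S=S^k$. Refine $\mathcal G$ so that its cells are cylindrical over $p$ and $S$ is a union of cells. Two admissible vectors at $q\in S_p$ then differ by a vector tangent to $S_p$.

Pull $\mathcal G^+$ back to the coordinates of the graph $S$, and add the first derivatives of the graph map. Apply Lemma 5(b) in each of the $j$ coordinates. The exceptional points form a set of dimension below $j$. Add their images, and the frontier of $S_p$, to $X_p$. Put

$$\Delta(x)=\operatorname{dist}\big(x,\{0\}\cup X_p\cup S_p^1\cup\dots\cup S_p^{k-1}\big).$$

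Let $q\in S_p$ with $\Delta(q)>0$. Since the graph map has bounded derivative, the coordinates of $q$ are at distance at least $\Delta(q)/C$ from the exceptional points and from the boundary of the domain. Hence:

- **(R1)** Every $e$ tangent to $S_p$ at $q$ with $\|e\|\le\Delta(q)$ has $(0,e)\in C\Gamma^1_{\mathcal G^+}(p,q)$.
- **(R2)** In $B(q,\Delta(q)/C)$, the set $S_p$ is a graph over its tangent plane with second derivative at most $C/\Delta(q)$.

Apply the induction hypothesis to $\mathcal G^+$ and the enlarged $X$. It gives $V$ with $\operatorname{Lip}\nabla V\le C$, such that $\nabla V(x)$ is within $\epsilon\Delta(x)$ of a $\mathcal G^+$-admissible vector. Here $\epsilon=C\eta^\alpha$ is now fixed. We modify $V$ near $S_p$.

**Step 3: Correction on $S_p$.** For $q\in S_p$ with $\Delta(q)>0$, let $v(q)$ have the tangential part of $\nabla V(q)$ and the normal part shared by all admissible vectors. Then $\|v(q)-\nabla V(q)\|\le\epsilon\Delta(q)$. Also, $v(q)$ differs from a $\mathcal G^+$-admissible vector by a tangent vector of length at most $\epsilon\Delta(q)$. By (R1), $v(q)$ is itself $\mathcal G^+$-admissible.

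Let $q,q'\in S_p$ with $r=\|q-q'\|\le C\epsilon^{1/4}\Delta(q)$. By (F1) and (R2), the part of $v(q)-v(q')$ normal at $q'$ is at most $\omega r$. The tangential part is the projection of

$$[\nabla V(q)-\nabla V(q')]+[v(q)-\nabla V(q)].$$

The second bracket is normal at $q$, so by (R2) its projection is at most $C\epsilon r$. Therefore

$$\|v(q)-v(q')\|\le Cr,\quad\text{with normal part at most }\omega r.\tag{16}$$

**Step 4: A local solution.** Fix $q_0\in S_p$ and $r\in[\epsilon^{1/2}\Delta(q_0),\epsilon^{1/4}\Delta(q_0)]$. Write $x-q_0=(z,y)$ in tangential and normal coordinates, and work where $\|z\|,\|y\|\le3r$. Nearby, $S_p$ consists of the points $q(z)=q_0+(z,\phi(z))$, with $\|\phi'\|\le\omega$ and $\|\phi''\|\le\omega/r$. Put $\varrho=\|y-\phi(z)\|\asymp\operatorname{dist}(x,S_p)$. We construct $W=W_0+W_1+W_2$.

Let $W_0(x)=V(q(z))+v(q_0)^{\mathsf T}(x-q(z))$, and write $v(q(z))-v(q_0)=(v_z,v_y)$. By (16), $\operatorname{Lip}v_z\le C$ and $\operatorname{Lip}v_y\le\omega$. Since $v$ and $\nabla V$ have the same tangential part,

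$$\nabla W_0=v(q_0)+(v_z+\phi'^{\mathsf T}v_y,\ 0).$$

This gradient is $C$-Lipschitz and depends only on $z$. The residual $n=v(q(z))-\nabla W_0=(-\phi'^{\mathsf T}v_y,v_y)$ is normal to $S_p$, is $\omega$-Lipschitz, and has size at most $\omega r$. Whitney's theorem gives $W_1$ with $W_1=0$ and $\nabla W_1=n$ on $S_p$, and $\operatorname{Lip}\nabla W_1\le\omega$. Thus

$$\nabla(W_0+W_1)(x)=v(q(z))+O(\omega\varrho).$$

Next take a Whitney partition of unity $\psi_l(z,\varrho)$ on $\{\varrho>0\}$. The supports have bounded overlap and diameter comparable to $\varrho$, and derivatives of order $i$ are $O(\varrho^{-i})$. Pick $(z_l,\varrho_l)$ in each support. Let $\lambda_l$ be given by (F1) for $v(q(z_l))$ and radius $\varrho_l$. Set

$$W_2=\tfrac12\varrho^2\sum_l\lambda_l\psi_l(z,\varrho).$$

Then $\operatorname{Lip}\nabla W_2\le C$. Since $\varrho\nabla\varrho=x-q(z)+O(\omega\varrho)$, we obtain

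$$\nabla W(x)=\sum_lc_l\big[v(q(z_l))+\lambda_l(x-q(z_l))\big]+(e,0)+O(\omega\varrho).\tag{17}$$

Here the coefficients $c_l=\psi_l+\frac12\varrho\,\partial_\varrho\psi_l$ are bounded and sum to one, and $\|e\|\le C\varrho$. The last two terms absorb the $z$-derivatives of $\psi_l$. By (16), they also absorb the replacement of $q(z)$ by $q(z_l)$.

By (F1), each bracket is within $\omega\varrho$ of an admissible vector. The vector $(e,0)$ is within $\omega\varrho$ of a tangent vector at $q(z)$. Multiply that vector by $\Delta/\varrho$, apply (R1) and (F3), and divide by the same factor. Since $\varrho/\Delta\le\omega$, this gives a neutral vector at $x$ within $\omega\varrho$ of $(e,0)$.

Hence $\nabla W(x)$ is within $\omega\varrho$ of an admissible vector. On $S_p$ we have $W=V$ and $\nabla W=v$. Since $\epsilon\Delta\le Cr$,

$$|W-V|\le Cr\varrho,\qquad\|\nabla(W-V)\|\le Cr.\tag{18}$$

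For the base case, take a $\mathcal G^+$-admissible $v$ at the origin from Lemma 5(a). The same computation, with $\varrho=\|x\|$ and no variable $z$, shows that $V=v^{\mathsf T}x+W_2$ works on all of $\mathbb R^M$.

**Step 5: Gluing.** Let $\kappa=\epsilon^{1/C}$ with $C$ large. Each exceptional radius prevents at most one integer power of $\kappa$ from being $\kappa^{1/3}$-generic. So every $q\in S_p$ with $\Delta(q)>0$ has a radius

$$r(q)\in[\epsilon^{1/2}\Delta(q),\epsilon^{1/4}\Delta(q)]$$

that is a power of $\kappa$ and is $\kappa^{1/3}$-generic for (F2).

For each value $r$, choose a maximal $r/2$-separated subset of $\{q:r(q)=r\}$. This gives balls $B(q_i,r_i)$ that cover every $B(q,r(q)/2)$. Only boundedly many values of $r$ occur near any point with $\Delta>0$. The doubled balls therefore have bounded overlap.

Let $\chi_i$ be a radial cutoff equal to one on $B(q_i,r_i)$ and supported in the doubled ball. Order the balls by decreasing radius, and put $\varphi_i=\chi_i\prod_{l<i}(1-\chi_l)$. The first two derivatives of $\varphi_i$ are then $O(r_i^{-1})$ and $O(r_i^{-2})$. With $W^i$ from Step 4, define

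$$\widetilde V=V+\sum_i\varphi_i(W^i-V).$$

By (18), $\operatorname{Lip}\nabla\widetilde V\le C$, and $\nabla\widetilde V=\nabla V$ where $\Delta=0$. Moreover,

$$\nabla\widetilde V=\Big(1-\sum_i\varphi_i\Big)\nabla V+\sum_i\varphi_i\nabla W^i+\sum_i(W^i-V)\nabla\varphi_i.\tag{19}$$

Let $\widetilde\Delta=\min\{\Delta,\operatorname{dist}(\cdot,S_p)\}$, which is comparable to $\varrho$ on each doubled ball. We check the three terms.

- The first occurs only outside all $B(q_i,r_i)$. There $\widetilde\Delta\ge\epsilon^{1/2}\Delta/4$, so its error $\epsilon\Delta$ is at most $\omega\widetilde\Delta$.
- The second has error at most $\omega\widetilde\Delta$, by Step 4.
- The third is a bounded sum of vectors $x-q_l$, with coefficients $O(\widetilde\Delta/r_l)$ by (18). By (F2), it is within $\omega\widetilde\Delta$ of a neutral vector.

So $\nabla\widetilde V$ is within $\omega\widetilde\Delta$ of an admissible vector. This completes the induction. ∎

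### A.3. The Test Functions

Extend $J$ by zero outside its domain, and take cells compatible with $\Theta\times\mathcal B$. Under Assumption 2′, let them also refine the partition given there. In each case we apply Theorem 2 with $\xi$ moving a single parameter, as supplied by Lemma 5(b). All other parameters, including $\theta$, stay fixed.

For (a), use the functions $J_a(x)-h$ and the coordinates of $x-c$. Take $\dot h=D$ and $U=V/D$.

For (b), use $(J_a(x)-h)/E$ and the coordinates of $(x-c)/r$. Take $\dot r=r$.

For (c), use $J(x)-h$ and the coordinates of $x-\gamma(t)$. Take $\dot t=r$ and $Z=V/r$.

The stated properties are (15), written out by means of (13). ∎

After normalization, the functions satisfying any one of these sets of bounds form a compact subset of $C^1_{\rm loc}$, with closed graph in the parameters. They can therefore be chosen measurably.

## B. Proof of Lemma 3

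We first show that the iterates cannot move fast inside a thin band of values.

**Lemma 6.** *Let $E\ge\mu$, $t=\mu n$ and $\|a\|^2t\le CE$. Except with probability $e^{-E/\mu}$, the next $n$ iterates stay within $C\sqrt{Et}$ of the current one, up to and including their first exit from $\{|J_a-h|\le E\}$.*

*Proof.* Let $c$ be the current iterate. Fix a small constant $\eta$ and a large constant $A$. Some $r\in[A\sqrt{Et},CA\sqrt{Et}]$ is $\eta$-generic for Lemma 2(b). We may assume $r\le C$, since $\mathcal B$ is bounded.

At the first exit from $B(c,r)$ we have $V_r\ge r^2/4$. By (7), the total drift of $V_r$ in the band is at most $C(Et+r\|a\|t)\le r^2/8$. The martingale increments are at most $C\mu r$. Azuma's inequality bounds the exit probability by $\exp(-r^2/(C\mu t))\le e^{-E/\mu}$. ∎

We now show that an ascent produces a direction along which $J$ is nearly linear. Subtracting that linear part leaves another ascent, and repeating this exhausts the dimension.

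Fix a small $\epsilon>0$. Until the last paragraph, constants do not depend on $\epsilon$. Put $D_k=(\epsilon/2)^kD$. We may assume $\mu\le\epsilon^2D_{M+1}$, since otherwise the lemma is trivial.

A *$k$-ascent* consists of times $m<n$, a vector $a$, a number $0<\ell\le C/D$, and functions $Z_1,\dots,Z_k$, with these properties.

1. $J_a(w_n)-J_a(w_m)\ge D_k$.
2. $\|w_i-w_m\|\le CD_k\ell$ for $m\le i\le n$.
3. $\|a\|\le C\min(1,1/\ell)$ and $\|a\|^2\mu(n-m)\le CD_k$.
4. The $\nabla Z_l(w_m)$ are orthonormal, and $a$ is within $C\epsilon/\ell$ of their span.
5. $\operatorname{Lip}\nabla Z_l\le C\epsilon/(D_k\ell)$, and $|\nabla Z_l^{\mathsf T}\nabla J_a|\le C\epsilon/\ell$ at $w_m,\dots,w_n$.

The event in the lemma is a $0$-ascent with $a=0$ and $\ell=1/D$. No $(M+1)$-ascent exists. We turn a $k$-ascent into a $(k+1)$-ascent, outside events of small probability.

**Choice of a band.** Let $E=\epsilon D_k$, and apply Lemma 2(a) with $c=w_m$. The interior of $J_a(w_m)+[0,D_k]$ contains at least $1/(C\epsilon)$ disjoint bands $[h,h+E]$ at distance at least $D_k/C$ from the exceptional set. Each is crossed during a time interval in which $J_a$ stays in the band and rises by at least $E-C\mu$.

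These time intervals are disjoint. So one of them, $[\tilde m,\tilde n]$, has length at most $C\epsilon(n-m)$. Put $t=\mu(\tilde n-\tilde m)$, so that $\|a\|^2t\le CE$. By Lemma 6, except with probability $e^{-E/\mu}$,

$$\|w_i-w_{\tilde m}\|\le C\sqrt{Et},\qquad\tilde m\le i\le\tilde n.\tag{20}$$

**A new direction.** The gradients $\nabla Z_l$ change by at most $C\epsilon$ during $[m,n]$. Recombine the $Z_l$ so that their gradients are orthonormal at $w_{\tilde m}$. Properties 4 and 5 persist at that point.

The function given by Lemma 2(a) for the level $h$ has gradient at most $C\ell$ during $[m,n]$. Subtract from it a combination of the $Z_l$, with coefficients $O(\ell)$, to obtain $U$ such that $v=\nabla U(w_{\tilde m})$ is orthogonal to every $\nabla Z_l(w_{\tilde m})$. Then

$$\operatorname{Lip}\nabla U\le C/D_k,\qquad\nabla U^{\mathsf T}\nabla J_a=1+O(\epsilon)\ \text{ during }[\tilde m,\tilde n].\tag{21}$$

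Hence $\tilde\ell=\|v\|$ satisfies $1/C\le\tilde\ell\le C\ell$. By property 4 and (20),

$$|\nabla U^{\mathsf T}a|\le C\epsilon\tilde\ell/\ell+C\|a\|\sqrt{Et}/D_k\le C\epsilon.$$

So $\nabla U^{\mathsf T}\nabla J=1+O(\epsilon)$ as well.

Sum (7) for $U$, stopping if (20) fails. By Azuma's inequality, the martingale part is at most $(\tilde\ell+\sqrt{Et}/D_k)\sqrt{\epsilon Et}$, except with probability $e^{-\epsilon E/(C\mu)}$. Replacing $U$ by its linearization at $w_{\tilde m}$ costs $CEt/D_k=C\epsilon t$. Therefore

$$v^{\mathsf T}(w_{\tilde n}-w_{\tilde m})\le-t/2+\tilde\ell\sqrt{\epsilon Et}\le\epsilon E\tilde\ell^2/2.\tag{22}$$

By (20), the left side is at least $-C\tilde\ell\sqrt{Et}$. Thus $t\le CE\tilde\ell^2$, and the displacement in (20) is at most $CE\tilde\ell$.

**The next ascent.** Take the interval $[\tilde m,\tilde n]$, the number $\tilde\ell$, and

$$\tilde a=a+v/\tilde\ell^2,\qquad Z_{k+1}=U/\tilde\ell.$$

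By (22), $J_{\tilde a}$ rises by at least $E-C\mu-\epsilon E/2\ge D_{k+1}$. Properties 2–4 and the Lipschitz bounds follow from $t\le CE\tilde\ell^2$ and $1/C\le\tilde\ell\le C\ell$. During $[\tilde m,\tilde n]$ we have $\|\nabla U-v\|\le C\epsilon\tilde\ell$, and $|\nabla Z_l^{\mathsf T}v|\le C\epsilon\tilde\ell$ for $l\le k$. With (21), these give the rest of property 5.

Finally, fix in advance all the times and band indices used in the $M+1$ stages. There are at most $(CN^2/\epsilon)^{M+2}$ choices. For each choice, the functions used during an interval are determined by the iterates up to its start, so the probability estimates apply. A union bound proves the lemma. ∎

## C. Proof of Lemma 4

### C.1. Moving a Nearly Conserved Quantity

The next lemma is a discrete form of the classical exponential barrier argument for elliptic operators.

**Lemma 7.** *Let $\rho\le1$ and $1\le\kappa\le\rho/(C\mu)$. Let $\Phi$ be a map into $\mathbb R^j$, and let $\mathcal D\subset\mathcal B$. Suppose that at every point of $\mathcal D$ with $\|\Phi\|\le3\rho$:*

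- *the $j$ singular values of $\Phi'$ lie in $[1/2,2]$;*
- *$\|\Phi'\nabla J\|\le\kappa\mu/\rho$;*
- *$\Phi'$ is $O(1/\rho)$-Lipschitz within distance $\rho$.*

*Suppose $\|\Phi\|\le2\rho$ at the current iterate. Then with probability at least $e^{-C\kappa}$, within $C\rho^2/(\kappa\mu^2)$ rounds, the iterates reach $\|\Phi\|\le\rho$ or leave $\mathcal D$, without $\|\Phi\|$ exceeding $3\rho$.*

*Proof.* Let $\Psi=-\|\Phi\|^2/\rho^2$, and stop upon leaving $\mathcal D\cap\{\rho<\|\Phi\|\le3\rho\}$. Before that, $1/\rho\le\|\nabla\Psi\|\le12/\rho$. By (7) and Lemma 1, the increment $X$ of $\Psi$ satisfies

$$|X|\le C\mu/\rho,\qquad\mathbb EX\ge-C\kappa\mu^2/\rho^2,\qquad\mathbb EX^2\ge\mu^2/(C\rho^2).$$

Let $\beta$ be a large constant multiple of $\kappa$. The bound on $\kappa$ ensures $|\beta X|\le1$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$, we get $\mathbb Ee^{\beta X}\ge1+\lambda$, where $\lambda=\beta^2\mu^2/(C\rho^2)\le1$.

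The stopped process $(1+\lambda)^{-i}e^{\beta\Psi(w_i)}$ is thus a submartingale. At time $\lceil20\beta/\lambda\rceil$ this yields

$$e^{-4\beta}\le\Pr\{\text{success}\}+e^{-9\beta}+e^{-10\beta}.\qquad∎$$

### C.2. Short Moves and Chains

Let $h$ be the loss at the starting point of Lemma 4. Put $f=J-h$ and $\Omega_A=\{w\in\mathcal B:f(w)\le AH\}$. Only boundedly many values of $A$ will occur. For small $H$, these sets stay at distance at least $1/C$ from $\partial\mathcal B$.

Write $x\to y$ if, from any iterate within $H$ of $x$, the recursion enters $B(y,C_0\mu)\cup\{f\le-A_0H\}$ within $C\mu^{-3}$ rounds, with conditional probability at least $e^{-CH/\mu}$. Since $C_0\mu\le H$, boundedly many such moves can be concatenated.

**Short moves.** *If $x\in\Omega_A$ and $\|x-y\|=O(H)$, then $x\to y$.*

The noise is bounded, centered and non-degenerate. So there is $c_1>0$ with $\Pr\{u^{\mathsf T}s_i\ge c_1\}\ge c_1$ for every unit vector $u$.

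Suppose first that $\|\nabla J(x)\|\le c_1/4$, or that Assumption 2′ holds. Near $x$, each step then has a component of at least $\mu/C$ toward $y$ with probability at least $1/C$. Such a step reduces the distance to $y$ by $\mu/C$, as long as that distance exceeds a constant multiple of $\mu$. This defines $C_0$, and $O(H/\mu)$ consecutive such steps suffice.

Otherwise, $\|\nabla J\|\ge c_1/8$ within $O(H)$ of $x$. With probability at least $c_1$ we have $s_i^{\mathsf T}\nabla J\ge0$, and $J$ then falls by $\mu/C$. After $O(H/\mu)$ consecutive such steps, $f\le-A_0H$.

**Flat points.** For $0<R\le1$, call $x$ *$(j,R)$-flat* if there is $Z:\mathbb R^M\to\mathbb R^j$ such that $Z'(x)$ has orthonormal rows and

$$\operatorname{Lip}Z'\le1/R,\qquad\|Z'\nabla J\|\le|f|/R\ \text{ on }\mathcal B.\tag{23}$$

**Claim $j$.** *For every $A$ there is $\nu>0$ such that $x\to y$ whenever $x$ is $(j,R)$-flat and is joined to $y$ by a path in $\Omega_A\cap B(x,\nu R)$.*

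**Chains.** *Claim $j$ implies that $x\to y$ for any two points of a connected subset of $\Omega_A$ that has diameter $O(r)$ and consists of $(j,r)$-flat points.*

To see this, cover the subset by boundedly many balls of radius $\nu r/3$. Each meets $\Omega_A$ in boundedly many compact, path-connected components. By connectedness, any two points of the subset are linked by a chain of boundedly many of its points, with consecutive points in a common component. Claim $j$ applies to each link.

Every point is $(0,1)$-flat, so the case $j=0$ gives Lemma 4. Claim $M+1$ is vacuous. It remains to deduce Claim $j$ from Claim $j+1$.

### C.3. The Inductive Step

We choose constants in the following order: $A_1$ large, $A_2=2A_1+2$, $A_3$ large, $\eta_0$ small, $A_4$ large, and $\nu$ small. Put $s=\nu R$. By short moves we may assume $s\ge A_4H$.

The constructions below take place within $C\sqrt{A_1}\,s$ of $x$. For small $\nu$, we have $\|Z'-Z'(x)\|\le10^{-3}$ there.

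**Step 1: Matching the coordinates $Z$.** If $j=0$, skip this step and set $\tilde x=x$. Otherwise apply Lemma 7 repeatedly, with $\Phi=Z-Z(y)$, $\mathcal D=B(x,R/4)\cap\{|f|\le A_1H\}$, and

$$\rho_k=2^{1-k}s,\qquad\kappa_k=1+2^{-k}H/\mu,$$

for $k=0,1,\dots$ as long as $\rho_k\ge A_4H$. Its hypotheses follow from (23) once $\nu A_1\le1/2$. There are $O(\log(1/\mu))$ stages, so $\sum_k\kappa_k\le CH/\mu$. The total number $n$ of rounds satisfies $\mu n\le Cs^2/H$.

With probability at least $e^{-CH/\mu}$, either all stages succeed or the iterates leave $\mathcal D$. This constant $C$ does not depend on $A_1$. Consider the ways to leave $\mathcal D$.

- Reaching $f<-A_1H$ is a success, provided $A_1\ge A_0$.
- By Lemma 3, reaching $f>A_1H$ has probability at most $\mu^{-C}e^{-(A_1-A-C)H/(C\mu)}$.
- By Lemma 6, moving farther than $C\sqrt{A_1}\,s$ has probability at most $e^{-A_1H/\mu}$.

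For large $A_1$, the last two probabilities are negligible against $e^{-CH/\mu}$. We may thus assume that the iterates reach a point $\tilde x$ with $\|Z(\tilde x)-Z(y)\|\le2A_4H$. Their polygonal trajectory and the given path join $\tilde x$ to $y$ in $\Omega_{A_1+1}$.

**Step 2: A transversal path.** If $\|\tilde x-y\|\le10^3A_4H$, a short move finishes the proof. Otherwise $\|Z'(x)(\tilde x-y)\|\le\|\tilde x-y\|/200$. So $j<M$, and $\tilde x-y$ lies in an $(M-j)$-dimensional subspace $P$ on which $Z'(x)$ has norm at most $1/200$.

Let $\Pi$ have orthonormal rows spanning $P^\perp$. Move each point $u_0$ of the connecting path for unit time along

$$\dot u=-Z'(u)^{\mathsf T}\big(\Pi Z'(u)^{\mathsf T}\big)^{-1}\Pi(u_0-y).$$

This maps the path continuously into $y+P$ and fixes its endpoints. By (23), $|\dot f|\le|f|/2$, so the new path lies in $\Omega_{A_2}$.

The intersections of $\Omega_{A_2}$ with affine subspaces and balls form a subanalytic family. We may therefore replace the path by one from a fixed subanalytic family. Split it into boundedly many $C^1$ arcs, each parametrized by a coordinate, with $1\le\|\gamma'\|\le\sqrt M$. Split again at the exceptional parameters of Lemma 2(c), and halve each arc.

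It suffices to traverse each half $\gamma:[0,t^*]\to\Omega_{A_2}$ in either direction, where $c=\gamma(0)$ is an endpoint of the full arc. We have $t\le\|\gamma(t)-c\|\le\sqrt M\,t$. The tangent $\gamma'$ lies in $P$, so it is nearly orthogonal to the rows of $Z'$. Append to $Z$ the function of Lemma 2(c) and orthonormalize. This shows that

$$\gamma(t)\text{ is }(j+1,t/C)\text{-flat}.\tag{24}$$

**Step 3: Crossing many scales.** Let $E=A_3H$, and take the exceptional set of Lemma 2(b) for $a=0$ and these $c,h,E$. Let $\eta(r)$ be the least $\eta$ for which $r$ is $\eta$-generic. Call $t$ *ordinary* if $\eta(r)\le\eta_0$ for all $r\in[t/4,4\sqrt M\,t]$.

A short move traverses the parameters $t\le A_4H$. The remaining parameters split into boundedly many intervals. Each either has endpoints of ratio at most $C/\eta_0^2$, or consists of ordinary parameters. Intervals of the first kind are traversed by chains, using (24).

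Consider an interval of the second kind, to be traversed from $\gamma(t_0)$ to $\gamma(t_1)$. Choose radii $r_0,\dots,r_N$ from $\|\gamma(t_0)-c\|$ to $\|\gamma(t_1)-c\|$. Each differs from the previous one by one percent, except that the last change may be smaller. Since $\eta(r)$ decays geometrically away from each exceptional radius,

$$\sum_k\eta(r_k)^\alpha\le C\eta_0^\alpha,\qquad N\le C\log(1/\mu).\tag{25}$$

For $k=1,\dots,N$, apply Lemma 7 with

$$\Phi=\big(\sqrt{2V_{r_k}}-r_k,\ Z-Z(c)\big),\qquad\rho=\frac{r_k}{25},\qquad\kappa_k=1+C\Big(\eta(r_k)^\alpha+\frac{r_k}R\Big)\frac E\mu,$$

and $\mathcal D=\{r_k/2\le\|w-c\|\le2r_k\}\cap\{|f|\le E/2\}$.

We check the hypotheses. Write $\hat w=(w-c)/\|w-c\|$. On $\mathcal D$, the function $\sqrt{2V_{r_k}}$ equals $\|w-c\|+O(\eta_0^\alpha r_k)$, and its gradient is $\hat w+O(\eta_0^\alpha)$. Where $\|\Phi\|\le3\rho$, the point $w$ is well inside the annulus and

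$$\|Z'(x)\hat w\|\le1/4.\tag{26}$$

This gives the singular value and Lipschitz conditions. The drift condition follows from (8) and (23).

Initially, and after stage $k$, the vector $(\|w-c\|-r_k,\ Z(w)-Z(c))$ has norm at most $r_k/20$. This implies the starting condition of the next stage. By (25) and the choice of $\eta_0$ and $\nu$,

$$\sum_k(\kappa_k-1)\le H/\mu.$$

In particular, $\kappa_k\le\rho/(C\mu)$ for large $A_4$.

So with probability at least $e^{-CH/\mu}$, within $\mu^{-3}$ rounds, either all stages succeed or $|f|$ exceeds $E/2$. This constant $C$ does not depend on $A_3$. As in Step 1, for large $A_3$ a downward exit is a success, and an upward exit is negligible by Lemma 3. We may thus assume that the iterates reach a point $x^*$ in the shell

$$\mathcal S=\{r_N/2\le\|w-c\|\le2r_N\}.$$

**Step 4: Returning to the path.** The trajectory and the arc join $x^*$ to $\gamma(t_1)$ by a path on which $f\le0.6E$ and (26) holds. We push this path into $\mathcal S$.

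Combine the fields $\nabla V_r$, for dyadic $r$, by a partition of unity in $\|w-c\|$. On the range of radii involved, this gives a locally Lipschitz field $v$. At radius $r=\|w-c\|$, it satisfies

$$\|v(w)-(w-c)\|\le C\eta(r)^\alpha r,\qquad|v^{\mathsf T}\nabla J|\le C\eta(r)^\alpha E\ \text{ where }|f|\le E.$$

Move each point of the path forward or backward along $v$ until it first lies in $\mathcal S$. The radial speed of $v$ is comparable to $r$. This map is therefore continuous, and it fixes both endpoints.

By (25), the direction $\hat w$ changes by at most $C\eta_0^\alpha$. For the same reason, $f$ increases by at most $C\eta_0^\alpha E$ while $|f|\le E$. The image path thus lies in $\mathcal S\cap\Omega_{A_3}$ and satisfies $\|Z'(x)\hat w\|\le1/3$.

Appending $V_{r_N}/r_N$ to $Z$ shows that all its points are $(j+1,r_N/C)$-flat. A chain gives $x^*\to\gamma(t_1)$, which completes the traversal.

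Only boundedly many moves were concatenated. This proves Claim $j$, and with it Lemma 4. ∎
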